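\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{Modelling Assumption}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}

\begin{document}

\title{A Short Proof of Equilibrium in a Two-Provider Market for Privacy Differentiated ``Free'' Services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Providers of free online services can compete on quality of service (QoS) and on privacy risk. Huang and Sankar gave a closed form subgame perfect equilibrium for two such providers, assuming linear cost and revenue and uniformly distributed consumers who must each choose a provider. This paper proves their theorem from the intermediate value theorem and the inequality of arithmetic and geometric means. The only proviso is the necessary one that the QoS in their formula be non-negative; it is automatic when consumer data yield a non-negative net return. The proof (i) takes no derivatives and never solves for QoS as a function of the privacy risks; and (ii) excludes all deviations in privacy risk by one inequality, whereas the original argument checks first order conditions. Off the equilibrium path, a provider with no customers may offer a QoS above its break-even level. We show that no pure strategy equilibrium can support the closed form without such offers when the higher-risk provider has a large advantage in untargeted revenue.

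\textbf{Keywords-}free online services, privacy risk, Hotelling model, subgame perfect equilibrium.
\end{abstract}

\section{Introduction}
A search engine or a social network that charges nothing cannot win customers by cutting its price. Such a \textit{service provider} (SP) can instead improve its quality of service (QoS), or promise to use less of its customers' data. Both choices reduce what it earns per customer, and consumers disagree about which matters more. Huang and Sankar~\cite{HS} modelled this competition as a three-stage game. Their main theorem describes an equilibrium of the linear two-SP market in which the advertised privacy risks are three quarters of the available range apart.

The difficulty in proving such a theorem is that a change in privacy risk alters the subsequent competition in QoS. The usual approach is to solve that competition explicitly and then optimize the resulting profit formulas. In this paper we avoid both computations. We choose QoS equilibria in which each SP's margin is at most its market share times its distance from its rival, in suitable units. This bound is enough to show that no change in privacy risk pays.

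\subsection{Related Work}
The only earlier proof of the theorem that we know is the one in~\cite{HS}. It invokes Rosen's theorems on concave games~\cite{Rosen}, solves for the two QoS levels, and substitutes them into the profits. It then differentiates, factors the derivatives, and solves a pair of quadratic equations. This locates a stationary point but does not show that it is a global best response. Indeed, when the SPs have different untargeted revenues, the profit formulas obtained there are unbounded as the two risks approach each other, because the market shares they use leave $[0,1]$.

\textbf{Location and price competition.} The model descends from Hotelling's~\cite{Hotelling}. A change of variables of the kind studied by Cremer and Thisse~\cite{CT} gives it the quadratic transportation costs of d'Aspremont \textit{et al.}~\cite{AGT}. For identical SPs, the closed form then becomes the equilibrium with unconstrained locations of Lambertini~\cite{Lambertini} and Tabuchi and Thisse~\cite{TT}. Firms with unequal costs are studied by Ziss~\cite{Ziss}, Matsumura and Matsushima~\cite{MM}, and Meza and Tombak~\cite{MT}. In that literature, a firm with a large advantage can upset a pure strategy equilibrium by approaching its rival and taking the whole market. Our Proposition~\ref{prop:threat} applies this idea. We also use a familiar feature of Bertrand competition with unequal costs: a firm that sells nothing can hold down its rival's price, even by quoting below its own cost, although such a quote is weakly dominated. See Blume~\cite{Blume} and Kartik~\cite{Kartik} for the equilibria of that game.

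\subsection{Our Contributions}
The model and the equilibrium formulas belong to~\cite{HS}. Our contribution is a short, self-contained proof that the formulas give a subgame perfect equilibrium under the three conditions of~\cite{HS}, whenever the QoS they prescribe is non-negative. The proof has one lemma and one chain of inequalities. That chain applies to both SPs. It needs no separate cases for an SP that matches its rival's risk, moves past it, captures the whole market, or is driven to zero QoS.

As a complement, we show that in part of the parameter range every pure strategy equilibrium with this outcome relies on below-cost offers off the equilibrium path.

\subsection{Organization of the Paper}
Section~\ref{sec:model} recalls the game. Section~\ref{sec:main} states and illustrates the results, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:main} contains the entire proof of the theorem. Appendix~\ref{app:extra} contains two complements that the proof does not use.

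\section{Problem Model and Game Formulation}
\label{sec:model}

\subsection{Two-SP Market Model}
\subsubsection{SP Model}
Fix $c,t,\beps>0$. Provider $SP_i$, $i\in\{1,2\}$, chooses a privacy risk $\eps_i\in[0,\beps]$ and a QoS $v_i$. Per consumer, it earns $r\eps_i+p_i$ and spends $cv_i+c\lambda\eps_i$, where $p_i$ is its untargeted revenue. Put $\alpha=r/c-\lambda$, so that $c\alpha$ is the net return on a unit of privacy risk. With market share $n_i$, the profit of $SP_i$ is
\begin{align}
\pi_i=(c\alpha\eps_i+p_i-cv_i)\,n_i .
\end{align}
We call the factor in parentheses the \textit{margin} of $SP_i$.

\subsubsection{Consumer Model}
Consumers have normalized risk tolerances $x$, uniformly distributed on $[0,1]$. With $x_i=\eps_i/\beps$, consumer $x$ values the service of $SP_i$ at
\begin{align}
\label{utility}
u_i(x)=v_i+t(x-x_i)\eps_i .
\end{align}
We keep the two modelling assumptions of~\cite{HS}.
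\begin{assumption}
\label{ass:qos}
Only QoS levels $v_i\ge0$ may be offered.
\end{assumption}
\begin{assumption}
Every consumer picks one of the two SPs, so $n_1+n_2=1$.
\end{assumption}

\subsection{The Two-SP Game and Its Subgame Perfect Nash Equilibria}
In Stage~1 the SPs simultaneously announce their risks. In Stage~2 they simultaneously choose QoS. In Stage~3 the consumers choose. All earlier moves are observed. A strategy profile is a subgame perfect Nash equilibrium (SPNE) if it induces a Nash equilibrium after every history. As in~\cite{HS}, the consumers are players, so their choices when indifferent are part of the profile.

Huang and Sankar label the SPs so that $\eps_1\le\eps_2$. We allow either order, which only adds deviations to be excluded.

\section{Two-SP Market with Linear Cost and Revenue Functions}
\label{sec:main}

\subsection{Equilibrium for Uniformly Distributed Risk Tolerance}
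We measure the asymmetry between the SPs by
\begin{align}
\delta=\frac{16(p_2-p_1)}{9\tilde C},\qquad\text{where }\tilde C=ct\beps .
\end{align}
The following is Theorem~1 of~\cite{HS}, with the sign requirement on $v_2^*$ made explicit.

\begin{theorem}
\label{thm:main}
Suppose that
\begin{gather}
\label{cond1}
-1\le\delta\le1,\\
\label{cond2}
\frac{4\alpha-3t}{3t}\le\delta\le\frac{4\alpha-t}{3t},\\
\label{cond3}
(12c\alpha\beps)^2-(15\tilde C)^2+288\tilde C(p_1+p_2)\ge[16(p_2-p_1)]^2,
\end{gather}
and let
\begin{align}
\label{e2}
\eps_2^*&=\frac{12c\alpha\beps+15ct\beps-16(p_2-p_1)}{24ct},
\qquad \eps_1^*=\eps_2^*-\frac{3\beps}{4},\\
\label{v2}
v_2^*&=\frac{6(2\alpha+t)c\alpha\beps+9(\alpha-t)ct\beps+8(t-2\alpha)p_2+16(\alpha+t)p_1}{24ct},\\
\label{v1}
v_1^*&=v_2^*-\frac{3\beps}{4}\alpha+\frac{p_2-p_1}{3c}.
\end{align}
Assume that $v_2^*\ge0$, which is automatic if $\alpha\ge0$ or $\delta\ge-\frac12$. Then the game has a pure strategy SPNE in which $SP_i$ offers $(\eps_i^*,v_i^*)$ and every consumer obtains non-negative utility. The market shares and profits are
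\begin{align}
\label{outcome}
n_i^*=\frac12+(-1)^i\,\frac{8(p_2-p_1)}{9ct\beps},\qquad
\pi_i^*=\frac{4c}{27t\beps}\left(\frac{9t\beps}{8}+(-1)^i\,\frac{2(p_2-p_1)}{c}\right)^2 .
\end{align}
If Modelling Assumption~\ref{ass:qos} is dropped, the conclusion holds whatever the sign of $v_2^*$.
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}.

The proviso on $v_2^*$ loses nothing, since under Modelling Assumption~\ref{ass:qos} a negative QoS is not an available action. The proof in~\cite{HS} derives it from an inequality that tacitly assumes $\delta>-\frac12$. It does not follow from \eqref{cond1}--\eqref{cond3} alone: these hold for $c=t=1$, $\beps=16$, $\alpha=-\frac12$, $p_1=12$, $p_2=3$, where $v_2^*=-3$.

The theorem asserts existence, and uniqueness among all SPNEs is proved neither here nor in~\cite{HS}. The computation in~\cite{HS} does single out the closed form among interior stationary points with $\eps_1<\eps_2$. Appendix~\ref{app:extra} recovers that fact as well.

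\subsection{Illustration of Results}
Put $y_i=2x_i-\alpha/t$. Up to a term common to both SPs, $cu_i(x)$ equals $p_i-\frac14\tilde C(x-y_i)^2$ minus the margin of $SP_i$. Thus $y_i$ acts as a location and the margin as a price. For $p_1=p_2$ the theorem gives the locations $-\frac14$ and $\frac54$ of~\cite{Lambertini,TT}.

When $p_2$ is much larger than $p_1$, $SP_2$ is tempted to approach $SP_1$ and take all its customers. In the SPNE we construct, $SP_1$ then offers a QoS above its break-even level. This costs it nothing, as it serves nobody, but it holds down the margin of $SP_2$. The definition of an SPNE permits such offers, and the theorem needs them.

\begin{proposition}
\label{prop:threat}
Suppose that \eqref{cond1}--\eqref{cond3} hold and $\delta>3-4/\sqrt3\approx0.69$. In every pure strategy SPNE with the outcome \eqref{e2}--\eqref{v1}, $SP_1$ chooses a negative margin after some deviation in risk by $SP_2$.
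\end{proposition}

The proof is in Appendix~\ref{app:extra}. For an example, take the values $c=0.5$, $\lambda=0.75$, $r=0.7$, $p_1=0.4$, $p_2=0.8$ of~\cite{HS}, with $t=0.6$ and $\beps=3$. Conditions \eqref{cond1}--\eqref{cond3} hold, and $\delta=64/81\approx0.79$.

\section{Conclusions}
\label{sec:conclusions}
For two SPs with linear payoffs and uniformly distributed consumers, the equilibrium of Huang and Sankar can be verified, whenever its QoS levels are admissible, without solving the QoS subgames. It suffices to choose continuations in which margin is bounded by share times distance. When the higher-risk SP has a large revenue advantage, the outcome rests on its rival's willingness to make below-cost offers that no one accepts. This should be kept in mind when the formulas are used to predict market segmentation.

\appendices
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
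We rescale margins and distances. Let $K=\frac34\tilde C$ and
\[
k_i=\frac{c\alpha\eps_i+p_i}{K},\qquad m_i=k_i-\frac{cv_i}{K},\qquad
h=\tfrac43(x_2-x_1),\qquad d=|h| .
\]
Then $\pi_i=Km_in_i$, and choosing $v_i\ge0$ is the same as choosing a margin $m_i\le k_i$. In these units, \eqref{e2}--\eqref{outcome} read
\begin{align}
\label{candidate}
x_i^*=\frac{\alpha}{2t}+\frac14+\frac38\big((-1)^i-\delta\big),\qquad
m_i^*=n_i^*=\frac{1+(-1)^i\delta}{2},\qquad \pi_i^*=K(n_i^*)^2 .
\end{align}

\textit{\textbf{Stage 3, consumers' choices:}}
By \eqref{utility},
\begin{align}
\label{difference}
\frac cK\big(u_2(x)-u_1(x)\big)=m_1-m_2+g+h\big(x-\tfrac12\big),
\qquad g:=\tfrac34\delta+h\big(\tfrac12+\tfrac{\alpha}{t}-x_1-x_2\big).
\end{align}
Split $[0,1]$ into intervals of lengths $n_1,n_2\ge0$, giving the left one to the SP with the lower risk (to $SP_1$ if $d=0$). This split is optimal for all consumers whenever the consumer at the dividing point is indifferent, that is, whenever
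\begin{align}
\label{balance}
m_2-m_1+\tfrac d2(n_2-n_1)=g .
\end{align}

\textit{\textbf{Stage 2, choice of QoS:}}
Consider the rule
\begin{align}
\label{rule}
m_i\le\min\{k_i,\,dn_i\},\quad\text{with equality if }n_i>0\qquad(i=1,2).
\end{align}
(If Modelling Assumption~\ref{ass:qos} is dropped, omit $k_i$ from the minimum. Nothing else changes.)

\begin{lemma}
\label{lem:qos}
For every pair of risks, \eqref{balance} and \eqref{rule} have a common solution. Every such solution is the outcome of an SPNE of the subgame following these risks.
\end{lemma}

\begin{IEEEproof}
The solutions of \eqref{rule} form a connected curve. It consists of the arc $m_i=\min\{k_i,dn_i\}$, $0\le n_1\le1$, with a ray $m_1\to-\infty$ attached at $n_1=0$ and a ray $m_2\to-\infty$ attached at $n_1=1$. The left side of \eqref{balance} tends to $+\infty$ on the first ray and to $-\infty$ on the second, so it takes the value $g$.

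Fix a solution. Let the consumers use its split at these margins, and any optimal split at other margins. Suppose $SP_i$ switches to $m'\ne m_i$ and obtains the share $n'$. By \eqref{difference} and \eqref{balance}, the consumer at distance $s$ from $SP_i$'s end of $[0,1]$ now favors $SP_i$ by $m_i-m'+d(n_i-s)$. If $n'>0$, this must be non-negative at $s=n'$. Hence, whether or not $n'>0$,
\[
m'n'-m_in_i\le\big(m_i+d(n_i-n')\big)n'-m_in_i=(n'-n_i)(m_i-dn_i)-d(n'-n_i)^2 .
\]
If $m_i=dn_i$, there is no gain. Otherwise $m_i<dn_i$, and it suffices to show $n'\ge n_i$. This is clear if $n_i=0$. If $n_i>0$, then $m_i=k_i$ by \eqref{rule}, so $m'<m_i$ and $SP_i$ keeps all its customers.
\end{IEEEproof}

\textit{\textbf{Stage 1, choice of privacy risk:}}
The profile \eqref{candidate} is feasible, as checked below. It has $h=1$ and $g=\frac32\delta$, so it solves \eqref{balance} and \eqref{rule}. Prescribe it after $(\eps_1^*,\eps_2^*)$, and prescribe a solution given by Lemma~\ref{lem:qos} after every other pair of risks.

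Let $SP_i$ choose any risk while its rival $SP_j$ stays at $\eps_j^*$. We must show that $m_in_i\le(n_i^*)^2$, and may assume $m_in_i>0$. Then $0<m_i\le dn_i$, so we can write
\[
m_in_i=d\rho^2\qquad\text{with }0<\rho\le n_i\le1 .
\]
Substituting $x_j=x_j^*$ and $x_i=x_j^*+(-1)^i\frac34h$ into the definition of $g$ gives
\begin{align}
\label{gdev}
(-1)^ig=\tfrac34\big[2n_i^*(1+h)-1-h^2\big].
\end{align}
On the other hand, $m_j\le d(1-n_i)$ by \eqref{rule}, and $m_i+dn_i\ge2d\rho$ by the inequality of arithmetic and geometric means. So \eqref{balance} gives
\[
(-1)^ig=m_i-m_j+d\big(n_i-\tfrac12\big)\ge m_i+2dn_i-\tfrac32d\ge3d\rho-\tfrac32d .
\]
Compare this with \eqref{gdev}. Since $n_i^*\ge0$, $h\le d$, and $\rho\le1$,
\begin{align}
2n_i^*(1+d)\ \ge\ 4d\rho+(1-d)^2\ \ge\ \rho(1+d)^2\ \ge\ 2\rho\sqrt d\,(1+d).
\end{align}
Thus $(n_i^*)^2\ge d\rho^2=m_in_i$, and the prescribed strategies form an SPNE.

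\textit{\textbf{Feasibility:}}
By \eqref{candidate}, condition \eqref{cond1} says that $n_1^*,n_2^*\ge0$, and \eqref{cond2} says that $x_1^*\ge0$ and $x_2^*\le1$. At this profile,
\[
\frac{u_1(0)}{t\beps}=x_1^*\Big(\frac{\alpha}{t}-x_1^*\Big)+\frac{p_1}{\tilde C}-\frac34n_1^*
=\frac{\alpha^2}{4t^2}+\frac{p_1+p_2}{2\tilde C}-\frac{25+9\delta^2}{64}.
\]
Multiplying by $576\tilde C^2$ shows that \eqref{cond3} says $u_1(0)\ge0$. As $u_1$ is non-decreasing, every consumer obtains non-negative utility, and $v_1^*=u_1(x_1^*)\ge0$.

Finally, $v_2^*\ge0$ by assumption. To see when this is automatic, write \eqref{v1} as $v_2^*-v_1^*=\frac{3\beps}{16}(4\alpha-t\delta)$. If $\delta\ge-\frac12$, then \eqref{cond2} gives $4\alpha-t\delta\ge t(1+2\delta)\ge0$. If $\delta<-\frac12$ and $\alpha\ge0$, then $4\alpha-t\delta>0$. This completes the proof.\hfill$\blacksquare$

\section{Complements to Theorem~\ref{thm:main}}
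\label{app:extra}

\subsection{Proof of Proposition~\ref{prop:threat}}
Let $SP_2$ move to $h=d=(1+3\delta)/6$. Since $0<d<1$, its new risk lies between $\eps_1^*$ and $\eps_2^*$. Consider the margin $m_2=g-\frac d2$, which equals $\frac34(\delta+d^2)$ by \eqref{gdev}. With this margin, \eqref{difference} becomes
\[
\frac cK\big(u_2(x)-u_1(x)\big)=m_1+dx .
\]
The margin is admissible. Indeed, evaluating at $m_1=0$ gives $v_2\ge u_2(0)=u_1(0)\ge0$, where the last step holds because lowering $m_1$ from $m_1^*$ to $0$ cannot lower $u_1(0)$.

If $SP_1$ chooses any $m_1\ge0$ in this subgame, the margin $m_2$ wins every consumer $x>0$. The deviation then gains at least
\[
K\Big[\frac34(\delta+d^2)-\frac{(1+\delta)^2}{4}\Big]=\frac K{48}\,(18\delta-3\delta^2-11),
\]
which is positive for $3-4/\sqrt3<\delta\le1$. So an SPNE must prescribe $m_1<0$ there.\hfill$\blacksquare$

\subsection{Recovering the Closed Form}
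Suppose that $h>0$ and that both shares and both QoS levels are positive. The first order conditions of Stage~2 are $m_i=hn_i$. Hence $\pi_i=Khn_i^2$, and \eqref{balance} becomes
\begin{align}
\label{interior}
(-1)^ig=3hn_i-\tfrac32h .
\end{align}
Differentiate with respect to $h$, holding the rival's risk fixed. Stationarity of $hn_i^2$ means $(hn_i)'=n_i/2$, so
\[
(-1)^i\big(\tfrac12+\tfrac{\alpha}{t}-2x_i\big)=\tfrac32(n_i-1),\qquad i=1,2 .
\]
The sum of these two equations gives $h=1$. Their difference gives $\frac12+\frac\alpha t-x_1-x_2=\frac34(n_2-n_1)$, and so $g=\frac34\delta+\frac34(n_2-n_1)$. By \eqref{interior}, also $g=\frac32(n_2-n_1)$. Therefore $n_2-n_1=\delta$, and the stationary point is \eqref{candidate}.

\begin{thebibliography}{12}

\bibitem{HS}
C.~Huang and L.~Sankar, ``Market segmentation for privacy differentiated `free' services,'' arXiv:1611.05380, 2016.

\bibitem{Rosen}
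J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, pp. 520--534, 1965.

\bibitem{Hotelling}
H.~Hotelling, ``Stability in competition,'' \emph{The Economic Journal}, vol.~39, pp. 41--57, 1929.

\bibitem{CT}
H.~Cremer and J.-F. Thisse, ``Location models of horizontal differentiation: A special case of vertical differentiation models,'' \emph{The Journal of Industrial Economics}, vol.~39, pp. 383--390, 1991.

\bibitem{AGT}
C.~d'Aspremont, J.~J. Gabszewicz, and J.-F. Thisse, ``On Hotelling's `Stability in competition','' \emph{Econometrica}, vol.~47, pp. 1145--1150, 1979.

\bibitem{Lambertini}
L.~Lambertini, ``Equilibrium locations in the unconstrained Hotelling game,'' \emph{Economic Notes}, vol.~23, pp. 438--446, 1994.

\bibitem{TT}
T.~Tabuchi and J.-F. Thisse, ``Asymmetric equilibria in spatial competition,'' \emph{International Journal of Industrial Organization}, vol.~13, pp. 213--227, 1995.

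\bibitem{Ziss}
S.~Ziss, ``Entry deterrence, cost advantage and horizontal product differentiation,'' \emph{Regional Science and Urban Economics}, vol.~23, pp. 523--543, 1993.

\bibitem{MM}
T.~Matsumura and N.~Matsushima, ``Cost differentials and mixed strategy equilibria in a Hotelling model,'' \emph{The Annals of Regional Science}, vol.~43, pp. 215--234, 2009.

\bibitem{MT}
S.~Meza and M.~Tombak, ``Endogenous location leadership,'' \emph{International Journal of Industrial Organization}, vol.~27, pp. 687--707, 2009.

\bibitem{Blume}
A.~Blume, ``Bertrand without fudge,'' \emph{Economics Letters}, vol.~78, pp. 167--168, 2003.

\bibitem{Kartik}
N.~Kartik, ``A note on undominated Bertrand equilibria,'' \emph{Economics Letters}, vol.~111, pp. 125--126, 2011.

\end{thebibliography}
\end{document}
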